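# Localizing Changes in Sparsely Sampled Pairwise Comparisons: Minimax Rates and a Phase Transition on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change point localization in the Bradley–Terry–Luce (BTL) model with bounded scores, where one uniformly random edge of a known graph with $m$ edges is compared at each time. Li, Wang and Rinaldo conjectured that their signal-to-noise condition and localization rate for this problem are optimal. We show that both conjectures fail on all large graphs of bounded degree, and that the correct answer has two phases. With at most $m^{1-\alpha}$ comparisons between changes, for fixed $\alpha>0$, the smallest localizable jump is determined by a Poincaré inequality with fourth powers. This holds on every large graph of bounded degree, up to a constant factor when the series length is comparable to the spacing. With logarithmically many comparisons per edge, a different quantity, built from the Fisher information, gives the answer up to logarithms. The two quantities can differ polynomially. On the four-dimensional torus with $n$ items, a jump of squared size $n/\log^2n$ requires a spacing of $n^{1-o(1)}$. In a linear model with the same Kullback–Leibler divergences up to constants, $n^{1/2+o(1)}$ suffices.

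## 1 Introduction

Rankings of teams, products and algorithms are routinely inferred from pairwise comparisons. In the BTL model each of $n$ items has a score $\theta_i$, and $i$ beats $j$ with probability $\psi(\theta_i-\theta_j)$, where $\psi(x)=1/(1+e^{-x})$. When comparisons arrive over time, one wants to know whether the scores have changed, and when.

Li, Wang and Rinaldo (2022), henceforth LWR, gave the first guarantees for this problem. In their model, $T$ pairs are drawn from a graph with $m$ edges, maximal degree $d$ and algebraic connectivity $\lambda_2$. There are $K$ changes, at least $\Delta$ apart and of Euclidean size at least $\kappa$. For bounded scores, their condition for consistency and their localization rate are

$$
\Delta\kappa^2\gg K\,\frac{mnd}{\lambda_2^2}\log(Tn)
\qquad\text{and}\qquad
\frac{mnd}{\kappa^2\lambda_2^2}\log(Tn).
\tag{1}
$$

They conjectured that the condition is optimal, and that the rate is minimax up to a logarithm. The underlying question is which property of the graph determines the difficulty of finding a change.

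There is a natural guess. The Kullback–Leibler divergence between two bounded BTL models is comparable to a Laplacian quadratic form. One therefore expects the same answer as in a linear model, as happens for score estimation (Shah et al., 2016).

We show that this guess is right when every edge is compared repeatedly, and can be wrong by a power of $n$ otherwise. The reason is that a comparison reacts less to a change when its two items are unevenly matched. A large change can come with a small local fluctuation that is correlated with the unknown initial scores. We construct fluctuations that cancel the trace of the large change in every local statistic of bounded order.

**Contributions**

- **The minimax rate under sparse sampling.** For large graphs of bounded degree and $\Delta\le m^{1-\alpha}$, we determine the smallest jump that can be localized to a given precision (Theorem 3.1). The bounds differ by a factor $O(\log(T/\Delta))$. This is our main result.
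- **A phase transition.** A companion result covers all connected graphs, up to logarithms, once each edge is compared logarithmically often (Theorem 3.2). On vertex-transitive graphs of bounded degree, with $\kappa^2\le n/\log^2n$ and $T/\Delta$ polynomial in $n$, the required spacing is the median of three explicit numbers, up to a factor $n^{o(1)}$ (Corollary 3.3).
- **A procedure for multiple change points.** One procedure, with two choices of weights, attains both upper bounds given $\Delta$, $\kappa$, the score bound and the target precision (Theorem 3.4). On bounded-degree graphs it improves the condition in (1) by a factor of order at least $\sqrt n$, and the rate by a factor of order at least $n$.

**Related work**

The closest work is LWR, whose model we use. Han and Lee (2024) study a version with covariates. Rastogi et al. (2022) consider two-sample testing on the complete graph. Their statistic uses repeated comparisons of the same pair, and our test for the sparse regime is a reweighted variant of that idea. Makur and Singh (2024) test the fit of the BTL model. For score estimation on general graphs, see Shah et al. (2016), Chen (2023) and Yang and Ma (2026). For Gaussian means, detection thresholds are due to Liu et al. (2021) and Pilliat et al. (2023). The latter also raise the question of localization rates above the threshold.

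Several of our tools are classical. Quadratic tests weighted by a least favorable covariance are treated by Ingster and Suslina (2003), and Theorem 3.2 belongs to that tradition. For lower bounds by moment matching, see Lepski et al. (1999) and Cai and Low (2011). Kong and Valiant (2018) find a related cost of an unknown design in regression with sublinear sample size.

Moment matching is usually applied to independent coordinates, whereas score differences on a graph are linked through shared items and cycles. To handle this we combine the anchored decomposition of a function (Kuo et al., 2010), with the anchor placed at infinity, and the positivity argument for polymer partition functions (Shearer, 1985; Scott and Sokal, 2005).

## 2 Model and assumptions

Let $\mathcal G=([n],E)$ be a known connected graph with $n\ge2$ vertices, $m$ edges and maximal degree $d$. Its incidence matrix is given by $(Df)_{(i,j)}=f_i-f_j$. The Laplacian $L=D^\top D$ has pseudoinverse $L^\dagger$ and smallest positive eigenvalue $\lambda_2$. Let $J$ be the centering projection, so that $\|Jf\|_2^2=n^{-1}\sum_{i<j}(f_i-f_j)^2$.

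We observe independent pairs $(e_t,y_t)$, $t\in[T]$, where $e_t$ is uniform on $E$, $y_t\in\{0,1\}$, and

$$
\mathbb P(y_t=1\mid e_t=e)=\psi\big((D\theta(t))_e\big),
\qquad
\theta(t)\in\Theta_B=\{\theta:\mathbf 1^\top\theta=0,\ \|\theta\|_\infty\le B\}.
\tag{2}
$$

The bound $B>0$ is fixed. Constants $c,C>0$ depend only on $B$ unless we say otherwise.

The class $\mathcal P(T,\Delta,\kappa)$ contains the sequences with change points $0=\eta_0<\dots<\eta_{K+1}=T$, for any $K\ge0$, that satisfy two conditions. The scores are constant on each segment $(\eta_{k-1},\eta_k]$, which has length at least $\Delta$. The scores of consecutive segments are at Euclidean distance at least $\kappa$.

An estimator has *precision* $r$ if $\hat K=K$ and $\max_k|\hat\eta_k-\eta_k|\le r$. Throughout, $T,\Delta,r$ are integers with $T\ge3\Delta$ and $1\le r\le\Delta/3$. The *critical jump* is

$$
\kappa_*=\inf\big\{\kappa:\text{ some estimator has precision }r\text{ with probability}\ge3/4\text{ throughout }\mathcal P(T,\Delta,\kappa)\big\}.
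$$

Consistency in the sense of LWR means precision $o(\Delta)$ with probability tending to one.

**Remark 2.1 (A linear benchmark).** The *linear model* replaces $\psi(x)$ in (2) by $1/2+x/(8B)$. In both models, the divergence per observation between $\theta$ and $\theta'$ is of order $\|D(\theta-\theta')\|_2^2/m$.

## 3 Main results

The sparse regime is governed by the profile

$$
W(x)=\max\big\{\|Jf\|_2^2:\ \|f\|_\infty\le1,\ \|Df\|_4^2\le x\big\}.
$$

It measures how much a bounded function can vary, given the sum of the fourth powers of its increments.

**Theorem 3.1 (Sparse sampling).** For each $\alpha\in(0,1)$ there is $C=C(\alpha,B)$ such that, if $m\ge Cd^C$ and $\Delta\le m^{1-\alpha}$, then

$$
\frac1{Cd^C}\,W\Big(\frac m{\sqrt{\Delta r}}\Big)\ \le\ \kappa_*^2\ \le\ C\log(T/\Delta)\,W\Big(\frac m{\sqrt{\Delta r}}\Big).
$$

To compare this with dense sampling, let $\mathcal S=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$ and define the convex function

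$$
\Phi(x)=\frac{r\Delta x^2}{m(m+\Delta x)},\qquad x\ge0.
$$

Functions of symmetric matrices act on their eigenvalues. Set

$$
\begin{aligned}
V_{\rm full}(\Delta,r)&=\max\big\{\operatorname{tr}(J\Sigma):\ \Sigma\in\mathcal S,\ \operatorname{tr}\Phi(D\Sigma D^\top)\le1\big\},\\
V_{\rm diag}(\Delta,r)&=\max\big\{\operatorname{tr}(J\Sigma):\ \Sigma\in\mathcal S,\ \textstyle\sum_e\Phi\big((D\Sigma D^\top)_{ee}\big)\le1\big\}.
\end{aligned}
$$

**Theorem 3.2 (Dense sampling).** On every connected graph,

$$
\kappa_*^2\ge c\,V_{\rm full}(\Delta\vee m,r)/\log n .
$$

If $\Delta\ge Cm\log n\,\log(T/\Delta)$, then also $\kappa_*^2\le C\log(T/\Delta)\,V_{\rm full}(\Delta,r)$.

For $\Delta\le m$, Lemma A.9 gives $W(m/\sqrt{\Delta r})\asymp V_{\rm diag}$. Think of $D\Sigma D^\top$ as the covariance of the edge increments of a random jump. Under dense sampling the whole matrix matters. Under sparse sampling only its diagonal does, so nothing is gained in the worst case from the way increments on different edges fit together.

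On vertex-transitive graphs of bounded degree, Lemma A.9 evaluates both programs:

$$
V_{\rm diag}\asymp n\wedge\frac{n^{3/2}}{\lambda_2\sqrt{\Delta r}}\quad(\Delta\le m),
\qquad
V_{\rm full}\asymp n\wedge\Big(\frac n{\lambda_2r}+\frac{n\|L^\dagger\|_F}{\sqrt{\Delta r}}\Big).
\tag{3}
$$

**Corollary 3.3 (The required spacing).** Consider vertex-transitive graphs of bounded degree with $n\to\infty$. Let $\kappa^2\le n/\log^2n$ and $T/\Delta\le n^{O(1)}$, and put

$$
\Delta^\circ=\operatorname{median}\Big\{\frac{n\|L^\dagger\|_F}{\kappa^2},\ \ n,\ \ \frac{n^{3/2}}{\lambda_2\kappa^2}\Big\}.
$$

Fix $\alpha\in(0,1)$. If $\Delta\ge n^\alpha\Delta^\circ$, a consistent estimator exists. If $\Delta\le n^{-\alpha}\Delta^\circ$ and $n$ is large, no estimator has precision $\lfloor\Delta/3\rfloor$ with probability $3/4$ throughout $\mathcal P(T,\Delta,\kappa)$. In the linear model, $\Delta\ge n^{1+\alpha}\|L^\dagger\|_F/\kappa^2$ suffices for consistency.

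On the $q$-dimensional torus, $\lambda_2\asymp n^{-2/q}$ and $\|L^\dagger\|_F=n^{\max(2/q,\,1/2)+o(1)}$. For $\kappa^2=n/\log^2n$ and bounded $K$, this gives the following spacings, up to factors $n^{o(1)}$.

| Dimension | Condition (1) | BTL model (necessary and sufficient) | Linear model (sufficient) |
|---|---|---|---|
| $2$ | $n^3$ | $n$ | $n$ |
| $3$ | $n^{7/3}$ | $n$ | $n^{2/3}$ |
| $4$ | $n^2$ | $n$ | $n^{1/2}$ |
| $q\ge5$ | $n^{1+4/q}$ | $n^{1/2+2/q}$ | $n^{1/2}$ |

We now describe the estimator. Fix an error probability $\beta\in(0,1/4]$ and put

$$
\ell=\Big\lceil4\log\frac{22T}{\beta\Delta}\Big\rceil,\qquad
N=\Big\lfloor\frac\Delta{40\ell}\Big\rfloor,\qquad
\Phi_\ell(x)=\Phi(x/\ell),\qquad
c_B=4B^2\psi'(2B)^2.
$$

In the *full version*, let $M(\Sigma)=D\Sigma D^\top$. In the *diagonal version*, let $M(\Sigma)$ be the diagonal part of that matrix. Solve the convex program

$$
I_*=\min\big\{\operatorname{tr}\Phi_\ell(M(\Sigma)):\ \Sigma\in\mathcal S,\ \operatorname{tr}(J\Sigma)\ge\kappa^2/(4B^2)\big\},
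\tag{4}
$$

and set $A=\Phi_\ell'(M(\Sigma_*))$ at a minimizer $\Sigma_*$. The program does not involve the data. If it is infeasible, no jump of size $\kappa$ exists and we report no change.

Given two samples of $4N$ comparisons, labelled $-$ and $+$, split each into quarters. From quarter $j$ form $\hat p^{\pm,j}_e=(m/N)\sum_t\mathbf 1\{e_t=e\}y_t$, and compute

$$
v=R'AR\,(\hat p^{+,1}-\hat p^{-,1}),\qquad x_\pm=\langle v,\hat p^{\pm,4}\rangle.
\tag{5}
$$

Here $R$ and $R'$ are identity matrices, except in the full version for the BTL model.

In that case they are diagonal, and are computed from quarters 2 and 3 by inverse sampling (Haldane, 1945). For an edge $e$, draw $U$ uniformly from $[0,1]$. A *flip* reads the next unused outcome on $e$, from the $+$ sample with probability $U$ and from the $-$ sample otherwise. Flip until a 1 appears, continue until a 0 appears, and count the flips. The diagonal entry is the average of $\lfloor\psi(-2B)N/(8m)\rfloor$ such counts, each with a fresh $U$. If the outcomes run out, use the identity matrix.

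Divide time into blocks $((j-1)w,jw]$ of length $w=4N\ell$. Call each residue class modulo $\ell$ a *thread*. Indices that refer to a missing block are skipped.

> **Algorithm 1 (Detection).** For each $j$ and each thread, compute (5) from blocks $j-1$ and $j+1$. The thread votes for $j$ if $x_+-x_->c_BI_*/2$. Flag $j$ if a majority of threads vote for it. Output the first index of each maximal run of flagged indices.

> **Algorithm 2 (Local refinement).** For each output $j$ and each thread, compute (5) from blocks $j-1$ and $j+2$. Let $X_1,\dots,X_{8N}$ be the values $m\,v_{e_t}y_t$ of that thread in blocks $j$ and $j+1$. Choose $\hat\imath\in\{0,\dots,8N\}$ to minimize $\sum_{i\le\hat\imath}\{X_i-(x_++x_-)/2\}$. Output the median over threads of $(j-1)w+\ell\hat\imath$.

**Theorem 3.4.** Algorithms 1 and 2 have precision $r$ with probability at least $1-\beta$ throughout $\mathcal P(T,\Delta,\kappa)$ in each of the following cases.

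1. The diagonal version in the BTL model, if $\kappa^2\ge C\ell V_{\rm diag}$.
2. The full version in the BTL model, if $\kappa^2\ge C\ell V_{\rm full}$ and $\Delta\ge C\ell m\log n$.
3. The full version in the linear model, if $\kappa^2\ge C\ell V_{\rm full}$.

**Remark 3.5 (On the conjectures of LWR).** Let $d$ be bounded and $\beta=(Tn)^{-2}$, so that $\ell=O(\log(Tn))$. Case 1 and Lemma A.9(b) give precision of order

$$
\frac{\ell n}{\lambda_2\kappa^2}+\frac{\ell^2n^3}{\lambda_2^2\kappa^4\Delta},
$$

provided this is at most $c\Delta$. Hence $\Delta\kappa^2\gg n^{3/2}\lambda_2^{-1}\log(Tn)$ suffices for consistency, for any $K$. Under the condition in (1), the precision is $O(n\log(Tn)/(\lambda_2\kappa^2))$. These bounds improve on (1) by factors of order $K\sqrt n/\lambda_2$ and $n/\lambda_2$. Since $\lambda_2\le2d$, both conjectures fail along every growing sequence of bounded-degree graphs.

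**Remark 3.6 (Many comparisons per item).** The gap between the two models also occurs when items play mostly within leagues. Take the three-dimensional torus with $n_0$ vertices, and place each vertex in its own clique of $n_0$ items. Then $n=n_0^2$ and $m\asymp n^{3/2}$. For $\kappa^2=n/\log^2n$ and $T/\Delta\le n^{O(1)}$, the required spacing in the BTL model is $n^{3/2\pm o(1)}$. In the linear model, $n^{4/3+o(1)}$ suffices. The proof is in Section A.1.

## 4 Conclusions

On bounded-degree graphs, the Fisher information does not by itself determine how hard it is to locate a change in a ranking. Under sparse sampling the unknown initial scores can hide the global shape of the change. Repeated comparisons of the same pair then already attain the minimax rate, up to the factor $\log(T/\Delta)$.

Several questions remain open. We do not determine $\kappa_*$ when $\Delta$ lies between $m^{1-o(1)}$ and the range of Theorem 3.2, which is why Corollary 3.3 has factors $n^{\pm\alpha}$. The factor $d^C$ limits Theorem 3.1 to small degrees. We have not tracked the dependence on $B$, and the procedure does not adapt to unknown $\Delta$ or $\kappa$.

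## Appendix: Proof

Section A.1 derives the main results from the propositions in Section A.2. Section A.3 contains the technical lemmas. The main new steps are Proposition A.1 and Lemma A.5.

### A.1 Proof of main theorems

*Proof of Theorems 3.1 and 3.2.* The lower bounds are Propositions A.2 and A.3. The upper bounds follow from Theorem 3.4 with $\beta=1/4$ and Lemma A.9(a). ∎

*Proof of Theorem 3.4.* By Lemma A.8, we may assume that $I_*$ and $r/\ell$ exceed any chosen constant. In particular $\Delta/20\le w\le\Delta/10$.

Let block $j_k$ contain $\eta_k$. The indices $j_k$ are at least 10 apart. Consider the following events.

- An index at distance at least 2 from every $j_k$ is not flagged.
- The index $j_k$ is flagged.
- For $j\in\{j_k-1,j_k\}$, Algorithm 2 applied to $j$ returns a point within $r$ of $\eta_k$.

There are at most $T/w+2K\le22T/\Delta$ such events, each attached to a deterministic index. The threads are independent, and by Proposition A.4 each behaves correctly with probability at least $9/10$. By Hoeffding's inequality, each event fails with probability at most $e^{-0.32\ell}$.

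All the events therefore hold with probability at least $1-\beta$. There are then exactly $K$ runs, and the $k$th starts at $j_k-1$ or $j_k$. ∎

*Proof of Corollary 3.3.* Write $\Delta_1\le\Delta_2$ for the first and third entries of the median. Then $\Delta^\circ=\Delta_2\wedge(\Delta_1\vee n)$.

For sufficiency, take $r=\lceil\Delta n^{-\alpha/2}\rceil$ and $\beta=1/n$. Lemma A.9(b) gives $V_{\rm diag}\lesssim\kappa^2\Delta_2/r$ and $V_{\rm full}\lesssim\kappa^2\Delta_1/r$. Apply case 1 of Theorem 3.4 if $\Delta^\circ=\Delta_2$, case 2 otherwise, and case 3 for the linear model.

For necessity, take $r=\lfloor\Delta/3\rfloor$. If $\Delta\le m^{1-\alpha/2}$, then Theorem 3.1, (3) and $\Delta\le n^{-\alpha}\Delta_2$ give $\kappa_*^2\gtrsim n\wedge n^\alpha\kappa^2$. Otherwise $\Delta^\circ>n$ for large $n$, so $\Delta^\circ=\Delta_1$. Also $\Delta\vee m\le\Delta m^{\alpha/2}$, so Theorem 3.2 and (3) give $\kappa_*^2\gtrsim(n\wedge n^{3\alpha/4}\kappa^2)/\log n$. In both cases $\kappa_*>\kappa$ for large $n$. ∎

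*Proof of Remark 3.6.* Run the proof of Proposition A.2 on the torus, and give all members of a clique the parameters of its torus vertex. Comparisons inside cliques are then fair coins and can be discarded. Each torus edge is drawn with probability $1/m$, so the estimates in that proof hold with $d=6$.

Take $f_0$ to be a cosine of lowest frequency, so that $\|Df_0\|_4^4\asymp n_0^{-1/3}\le1$. The proof gives $\kappa_*^2\ge c(\alpha,B)\,n$ whenever $\Delta\le m^{1-\alpha}$ and $n$ is large.

The Laplacian eigenvalues of the enlarged graph are $n_0$ and the roots of $x^2-(n_0+\lambda)x+\lambda$, where $\lambda$ ranges over the torus eigenvalues. Hence $\|L^\dagger\|_F\lesssim n_0^{5/3}$ and $m\|L^\dagger\|_F/\kappa^2\le n^{4/3+o(1)}$. Lemma A.9(b) and cases 2 and 3 of Theorem 3.4 give the upper bounds. ∎

### A.2 Main propositions

Put $b=(B\wedge1)/6$. Give each item a variable $z_i=(u_i,h_i)$, consisting of a baseline and half of a jump. The scores before and after the change will be $\theta^\pm=J(u\pm h)$.

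Fix an integer $k\ge2$. A *monomial* on $S\subseteq[n]$ is a product of at most $k$ factors of the form

$$
\psi\big(u_i-u_j\pm(h_i-h_j)\big),\qquad i,j\in S\text{ adjacent, in either order}.
$$

Let $\mathcal O(S)$ be the span of these monomials, including the constant 1. The probability of any outcome of at most $k$ comparisons within $S$ is a monomial. By the components of a vertex set we mean those of the subgraph it induces.

Given $|f_i|\le b$ and widths $0<a_i\le b$, let $\mu^f$ be the product law under which $u_i$ is uniform on $[-b,b]$ and $h_i$ is uniform on $[f_i-a_i,f_i+a_i]$. The law $\mu^0$ has the same widths, with $f$ replaced by zero.

**Proposition A.1 (Hiding a change).** There is $c=c(k,B)\in(0,1)$ such that the following holds with $\varepsilon=cd^{-2k}$. Suppose that $|f_i-f_j|\le\varepsilon a_i$ whenever $\operatorname{dist}(i,j)\le k$. Then there is a probability measure $\nu\ll\mu^f$ with two properties.

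1. If a vertex set has components $S_1,S_2,\dots$ of size at most $k$, and $H_l\in\mathcal O(S_l)$, then $\mathbb E_\nu\prod_lH_l=\mathbb E_{\mu^0}\prod_lH_l$.
2. Every two-item marginal of $\nu$ has density at most 2 with respect to the corresponding marginal of $\mu^f$.

The widths need only dominate the local increments of $f$. They can be far smaller than $f$ itself.

*Proof.* Constants here depend on $k$ and $B$. Call a connected vertex set of size between 2 and $k$ a *polymer*. For each polymer $S$ we will construct a bounded function $\phi_S(z_S)$ whose $\mu^f$-integral over any single $z_i$, $i\in S$, vanishes. For $U\subseteq[n]$, define

$$
\rho_U=\sum_{\mathcal F}\ \prod_{S\in\mathcal F}\phi_S,
$$

where $\mathcal F$ ranges over families of pairwise disjoint polymers in $U$. The empty family contributes 1.

Integrating $\rho_U$ over $z_i$ gives $\rho_{U\setminus\{i\}}$, so every $\rho_U$ has integral 1. Moreover, $\rho_U$ factorizes over the components of $U$.

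*Step 1: matching moments.* By induction on $|S|$, we choose $\phi_S$ so that

$$
\mathbb E_{\mu^f}[\rho_SH]=\mathbb E_{\mu^0}H\quad\text{for all }H\in\mathcal O(S),
\qquad\|\phi_S\|_\infty\le C\varepsilon.
\tag{6}
$$

Let $\rho_S^-$ be the sum defining $\rho_S$ without the family $\{S\}$. It involves only smaller polymers, so $\|\rho_S^--1\|_\infty\le C\varepsilon$. Define

$$
\Lambda(H)=\mathbb E_{\mu^0}H-\mathbb E_{\mu^f}[\rho_S^-H],\qquad H\in\mathcal O(S).
$$

For $U\subsetneq S$, the marginal of $\rho_S^-$ on $U$ is $\rho_U$. Both $\rho_U$ and the monomials on $U$ factorize over components. By induction, $\Lambda$ therefore vanishes on $\mathcal O(U)$.

Let $\mathcal Q_S=\prod_{i\in S}\big([-b,b]\times[f_i-2a_i,f_i+2a_i]\big)$, and fix $i_0\in S$. Elements of $\mathcal O(S)$ are unchanged when a constant is added to every $h_i$. In $\mathbb E_{\mu^0}H$ we may thus center every $h_i$ at $f_{i_0}$. The resulting law is supported in $\mathcal Q_S$ and is within total variation $k\varepsilon/2$ of $\mu^f$ on $S$. Hence

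$$
|\Lambda(H)|\le C\varepsilon\sup_{\mathcal Q_S}|H|.
$$

For a function $F$ of $z_S$, define the mixed difference

$$
\partial F(z,z')=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(z_U,z'_{S\setminus U}).
\tag{7}
$$

Let $Z,Z'$ be independent with law $\mu^f$. With $H'$ from Lemma A.5,

$$
|\Lambda(H)|=|\Lambda(H-H')|\le C\varepsilon\,\mathbb E|\partial H(Z,Z')|.
$$

So $\partial H\mapsto\Lambda(H)$ is a well-defined functional on a subspace of $L^1$, with norm at most $C\varepsilon$. By the Hahn–Banach theorem, $\Lambda(H)=\mathbb E[g\,\partial H]$ for some $g(Z,Z')$ with $\|g\|_\infty\le C\varepsilon$.

Expand (7) and exchange $Z_{S\setminus U}$ with $Z'_{S\setminus U}$ in the term indexed by $U$. This yields a function $\phi_S$ with $\|\phi_S\|_\infty\le2^k\|g\|_\infty$ and

$$
\mathbb E[g\,\partial F]=\mathbb E[\phi_SF]\quad\text{for every bounded }F.
$$

If $F$ does not depend on some $z_i$, then $\partial F=0$. Thus $\phi_S$ has the required vanishing integrals, and (6) holds. The induction has fewer than $k$ levels, so the final constant depends only on $k$ and $B$.

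*Step 2: positivity.* Traversing a spanning tree shows that at most $kd^{2k}$ polymers contain a given vertex $i$. For small $c$ we therefore have $\sum_{S\ni i}2^{|S|-1}\|\phi_S\|_\infty\le1/2$.

We claim that $\rho_U\ge\rho_{U\setminus\{i\}}/2>0$ for all $i\in U$. By induction on $|U|$, we have $0<\rho_{U\setminus S}\le2^{|S|-1}\rho_{U\setminus\{i\}}$ whenever $i\in S\subseteq U$. Consequently

$$
\rho_U=\rho_{U\setminus\{i\}}+\sum_{S:\ i\in S\subseteq U}\phi_S\,\rho_{U\setminus S}\ \ge\ \tfrac12\rho_{U\setminus\{i\}}.
$$

It follows that $d\nu=\rho_{[n]}\,d\mu^f$ is a probability measure, with marginal densities $\rho_U$. Property 1 follows from factorization and (6). A two-item density equals $1$ or $1+\phi_{\{i,j\}}$, which gives property 2. ∎

For the next two proofs, put $T_0=T$ if $T<4\Delta$, and $T_0=3\Delta$ otherwise. Given a prior on $(\theta^-,\theta^+)$, let $P_0$ and $P_1$ be the mixture laws of $T_0$ observations with one change, at $\Delta$ and at $\Delta+3r$ respectively. The parameters differ only in the *window* $(\Delta,\Delta+3r]$.

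**Proposition A.2 (Sparse lower bound).** The lower bound in Theorem 3.1 holds.

*Proof.* Constants here depend on $\alpha$ and $B$. Let $k_0=\lceil2/\alpha\rceil$ and $k=2k_0$, and take $\varepsilon$ from Proposition A.1. Let $f_0$ attain $W(m/\sqrt{\Delta r})$. Put $f=\tau f_0$, where $0<\tau\le\varepsilon b/4$ is chosen below, and

$$
a_i=\varepsilon^{-1}\Big(\max_{j:\operatorname{dist}(i,j)\le k}|f_i-f_j|+m^{-1/4}\|Df\|_4\Big)\in(0,b].
$$

Draw $z$ from the measure $\nu$ of Proposition A.1 and set $\theta^\pm=J(u\pm h)$. Since $|u_i\pm h_i|\le B/2$, we have $\theta^\pm\in\Theta_B$ and $\|\theta^+\|_2\le B\sqrt n/2$.

*The jump is large.* Under $\mu^f$, the variable $h_i-h_j$ is symmetric and unimodal about $f_i-f_j$. Its density at distance $x$ from that center is at most $1/(2x)$. Property 2 gives

$$
\nu\big(|h_i-h_j|<|f_i-f_j|/100\big)\le2/99.
$$

By Lemma A.7, $\|\theta^+-\theta^-\|_2\ge\kappa:=\|Jf\|_2/100$ with probability at least $0.95$.

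*The observed components are small.* Call two edges *near* if they have equal or adjacent endpoints. Each edge is near at most $2d^2$ edges. Let $\mathcal E$ be the event that every component of the set of compared items carries at most $k_0$ comparisons.

If $\mathcal E$ fails, there is a list of $k_0+1$ distinct times in which each edge after the first is near an earlier one. Therefore

$$
\mathbb P(\mathcal E^c)\le T_0\,k_0!\,(2d^2T_0/m)^{k_0}\le4\,k_0!\,(8d^2)^{k_0}/m\le0.1.
$$

*The mixtures are close.* The sequence $(e_t)$ has the same law under $P_0$ and $P_1$. Condition on a sequence in $\mathcal E$. Its components have at most $k$ vertices, so by property 1 we may replace $\nu$ by $\mu^0$ under both hypotheses. Distinct components are then independent.

On a component $S$, each outcome has probability $\mathbb E_{\mu^0}H(u,h)$ for a monomial $H\ge\psi(-1)^k$. The function $H(u,0)$ is the same under both hypotheses. Since $h$ is centered and independent of $u$, Taylor's formula gives

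$$
\big|\mathbb E_{\mu^0}H(u,h)-\mathbb E_{\mu^0}H(u,0)\big|\le C\max_{i\in S}a_i^2.
$$

The component thus contributes at most $C\max_{i\in S}a_i^4$ to the $\chi^2$ divergence, and hence to the Kullback–Leibler divergence.

It contributes nothing if it has no comparison in the window. It also contributes nothing if it has only one comparison, by the symmetry $h\mapsto-h$. Every remaining component contains a time $t$ in the window and a time $t'\ne t$ with $e_{t'}$ near $e_t$.

Let $\bar a_e$ be the largest $a_i$ within distance $k$ of $e$. Counting edges in balls of radius $2k$ gives $\sum_e\bar a_e^4\le Cd^C\|Df\|_4^4$. The conditional divergence therefore satisfies

$$
\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{KL}]
\le C\cdot3r\cdot\frac{2d^2T_0}m\cdot\frac1m\sum_e\bar a_e^4
\le Cd^C\,\frac{r\Delta}{m^2}\|Df\|_4^4
\le Cd^C\tau^4.
$$

Choose $\tau=1/(C'd^{C'})$ with $C'$ large. Pinsker's inequality then gives $\mathrm{TV}(P_0,P_1)\le0.3$. By Lemma A.6, $\kappa_*^2\ge10^{-4}\tau^2\,W(m/\sqrt{\Delta r})$. ∎

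**Proposition A.3 (Dense lower bound).** The lower bound in Theorem 3.2 holds.

*Proof.* Put $s=(\Delta\vee m)/m\ge1$ and $s'=r/m$. In this proof $\Phi(x)=ss'x^2/(1+sx)$. Let $\Sigma$ attain $V=V_{\rm full}(\Delta\vee m,r)$, and let $\varepsilon=c/\log n$ with $c$ small.

Draw $h\sim N(0,\varepsilon\Sigma)$ and set $\theta^\pm=\pm Jh$. A union bound and Lemma A.7 show that, with probability at least $0.9$, both $\|h\|_\infty\le B/2$ and $\|\theta^+-\theta^-\|_2^2\ge10^{-4}\varepsilon V$. The vector $g=Dh$ has covariance $M=\varepsilon D\Sigma D^\top$, and $\operatorname{tr}\Phi(M)\le\varepsilon$ by convexity.

Let $Q$ agree with $P_0$ and $P_1$ outside the window, and have independent uniform edges and fair coins inside it. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. Given $g$ and $e_t=e$, the mean of $2y_t-1$ is $\pm\tanh(g_e/2)$. Reveal the window last. The chain rule and Jensen's inequality give, for $P\in\{P_0,P_1\}$,

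$$
\mathrm{KL}(P\|Q)\le3s'\,\mathbb E\big\|\mathbb E[\tanh(g/2)\mid\text{data}]\big\|_2^2
\le Cs'\Big(\mathbb E\big\|\mathbb E[g\mid\text{data}]\big\|_2^2+\sum_eM_{ee}^3\Big).
$$

The second step uses $|\tanh x-x|\le|x|^3/3$.

We apply the matrix form of the van Trees (1968) inequality. For a standard Gaussian parameter in a smooth model with Fisher information $\preceq F$, it states that the expected posterior covariance is $\succeq(\mathrm{Id}+F)^{-1}$. Write $g=M^{1/2}\xi$ with $\xi$ standard Gaussian. Since $\psi'\le1/4$ and $T_0\le4\Delta$, we may take $F=sM$. Hence

$$
\mathbb E\big\|\mathbb E[g\mid\text{data}]\big\|_2^2\le\operatorname{tr}\big(M-M(\mathrm{Id}+sM)^{-1}\big)=\operatorname{tr}\Phi(M)/s'.
$$

For $0\le x\le4$ we have $s'x^3\le20\Phi(x)$, because $s\ge1$. Jensen's inequality gives $\sum_e\Phi(M_{ee})\le\operatorname{tr}\Phi(M)$. Thus $\mathrm{KL}(P\|Q)\le C\varepsilon$, so $\mathrm{TV}(P_0,P_1)\le0.3$, and Lemma A.6 applies. ∎

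**Proposition A.4 (One thread).** Assume one of the cases of Theorem 3.4. Suppose that the samples in (5) have constant scores $\theta^-$ and $\theta^+$. Each of the following holds with probability at least $9/10$.

1. If $\theta^-=\theta^+$, the thread does not vote.
2. If $\|\theta^+-\theta^-\|_2\ge\kappa$, the thread votes.
3. If $\|\theta^+-\theta^-\|_2\ge\kappa$, and the two middle blocks of Algorithm 2 contain a single change $\eta$ from $\theta^-$ to $\theta^+$, the thread's estimate is within $r$ of $\eta$.

*Proof.* Put $s=\Delta/(\ell m)$ and $s'=r/(\ell m)\le s$, so that $N/m\asymp s$. Let $p^\pm\in[0,1]^E$ be the winning probabilities, and let $\delta=\theta^+-\theta^-$.

In the full BTL version, first extend the list of outcomes on each edge in each quarter by infinitely many fictitious ones. The entries of $R$ and $R'$ are then independent, with bounded second moments and variances at most $C/s$. With $p_x=xp_e^++(1-x)p_e^-$,

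$$
(p_e^+-p_e^-)\,\mathbb ER_{ee}=\int_0^1\frac{p_e^+-p_e^-}{p_x(1-p_x)}\,dx=(D\delta)_e.
$$

Chernoff bounds show that, except with probability $Cme^{-cN/m}\le0.01$, every list has at least $N/(2m)$ real outcomes and at most that many are read. It suffices to analyze the extended version.

Put $g=(\mathbb ER)(p^+-p^-)$ and $\Gamma=g^\top Ag$. In the three cases of Theorem 3.4, respectively:

- $A$ is diagonal and $|g_e|\ge\psi'(2B)|(D\delta)_e|$;
- $g=D\delta$;
- $g=D\delta/(8B)$.

Since $c_B\le\min\{4B^2,1/16\}$, Lemma A.8 gives $\Gamma\ge c_BI_*$ when $\|\delta\|_2\ge\kappa$. If $\delta=0$, then $\Gamma=0$.

The vectors $R(\hat p^{+,1}-\hat p^{-,1})$ and $R'(p^+-p^-)$ are independent. Each has mean $g$ and covariance $\preceq(C/s)\mathrm{Id}$. Hence $\langle v,p^+-p^-\rangle$ has mean $\Gamma$, and

$$
\operatorname{Var}\langle v,p^+-p^-\rangle\le\frac Cs\Big(\|Ag\|_2^2+\frac{\|A\|_F^2}s\Big),
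\qquad
\mathbb E\|v\|_2^2\le C\Big(\|Ag\|_2^2+\frac{\|A\|_F^2}s\Big).
$$

Given $v$, the variable $x_\pm$ has mean $\langle v,p^\pm\rangle$ and variance at most $C\|v\|_2^2/s$. By Lemma A.8, the bracket above is at most $s'(\Gamma+4I_*)$.

By Chebyshev's inequality, with probability at least $1-C/I_*$, each of

$$
|\langle v,p^+-p^-\rangle-\Gamma|,\qquad|x_+-\langle v,p^+\rangle|,\qquad|x_--\langle v,p^-\rangle|
$$

is at most $(\Gamma\vee c_BI_*)/8$. Since $I_*$ is large, this proves statements 1 and 2.

For statement 3, condition on $v$ and $x_\pm$. On the same event, the summands in Algorithm 2 have mean at most $-\Gamma/4$ before the change and at least $\Gamma/4$ after it. They are independent, with variances at most $\sigma^2=m\|v\|_2^2$.

Let $i_1=\lfloor r/\ell\rfloor$. If the minimizer is at least $i_1$ steps from the change, then a centered partial sum $Y_i$, running left or right from the change, has $|Y_i|\ge i\Gamma/4$ for some $i\ge i_1$. The Hájek–Rényi (1955) inequality gives

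$$
\mathbb P\Big(\max_{i\ge i_1}|Y_i|/i\ge x\Big)\le\frac{2\sigma^2}{i_1x^2}.
$$

The additional failure probability is thus at most $C\,\mathbb E\|v\|_2^2/(s'\Gamma^2)\le C/I_*$. An error of fewer than $i_1$ steps in the thread is an error of at most $\ell i_1\le r$ in time. ∎

### A.3 Technical lemmas

The first lemma says that an element of $\mathcal O(S)$ with a small mixed difference is close to a sum of such elements on smaller sets. It fails for the linear model, where $u_i-u_j$ has zero mixed difference.

**Lemma A.5 (Mixed differences).** Use the notation of Proposition A.1. For $2\le|S|\le k$ and $H\in\mathcal O(S)$, there is $H'\in\sum_{U\subsetneq S}\mathcal O(U)$ such that

$$
\sup_{\mathcal Q_S}|H-H'|\le C(k,B)\,\mathbb E|\partial H(Z,Z')|.
$$

The constant does not depend on $f$ or on the widths $a_i$.

*Proof.* Number the items of $S$ as $1,\dots,|S|$. Put $\xi_i=e^{u_i}$ and $\omega_i=e^{h_i}$, and define primed variables likewise. The factors of a monomial are

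$$
\frac{\xi_i\omega_i}{\xi_i\omega_i+\xi_j\omega_j}
\qquad\text{and}\qquad
\frac{\xi_i\omega_j}{\xi_i\omega_j+\xi_j\omega_i}.
$$

Let $Q$ be the product of the $k$th powers of both denominators, over all edges in $S$ and all choices of primed or unprimed endpoints. Then $P=Q\,\partial H$ is a polynomial whose degree is bounded in terms of $k$. On $\mathcal Q_S\times\mathcal Q_S$ all variables lie in $[e^{-1/2},e^{1/2}]$, so $1/C\le Q\le C$ there.

In the new variables, the law of $(Z,Z')$ is within a constant factor of the uniform law on a product of intervals. Map each interval affinely onto $[-1,1]$. Since $a_i\le1/6$, the image of $\mathcal Q_S\times\mathcal Q_S$ lies in $[-3,3]^{4|S|}$. Affine maps preserve degree, and all norms on a finite-dimensional space are equivalent. Hence

$$
\sup_{\mathcal Q_S\times\mathcal Q_S}|P|\le C\,\mathbb E|P|\le C\,\mathbb E|\partial H|.
$$

Fix $z\in\mathcal Q_S$ and set $h'=f$. As a polynomial in $\xi'$, $P$ is bounded by $C\,\mathbb E|\partial H|$ on the fixed cube $[e^{-b},e^b]^{|S|}$. Its coefficients therefore obey a bound of the same form.

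Now substitute $\xi_i'=t^i$ and let $t\to\infty$. Every factor with a primed endpoint tends to 0 or 1, and the limit does not depend on $z$. So $H(z_U,z'_{S\setminus U})$ tends to a fixed element of $\mathcal O(U)$. By (7), $\partial H$ tends to $H(z)-H'(z)$ for some $H'$ of the required form.

After the substitution, $P$ and $Q$ are polynomials in $t$. The coefficients of $P$ are at most $C\,\mathbb E|\partial H|$ in absolute value. The leading coefficient of $Q$ is a product of boundedly many numbers, each at least $e^{-1}$. Since $P/Q$ has a finite limit, that limit is either zero or the ratio of the leading coefficients. The bound follows. ∎

**Lemma A.6 (Reduction to two locations).** Let $\kappa\le B\sqrt n/5$. Suppose that a prior gives probability at least $0.9$ to the event

$$
\theta^\pm\in\Theta_B,\qquad\|\theta^+\|_2\le B\sqrt n/2,\qquad\|\theta^+-\theta^-\|_2\ge\kappa.
$$

If $\mathrm{TV}(P_0,P_1)\le0.3$, then $\kappa_*\ge\kappa$.

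*Proof.* If $T_0<T$, fill $(T_0,T]$ with a fixed score vector having $\lfloor n/2\rfloor$ entries $B$, as many entries $-B$, and at most one zero. On the stated event its distance from $\theta^+$ is at least $B\sqrt{n/2}-B\sqrt n/2\ge\kappa$. Both sequences then lie in $\mathcal P(T,\Delta,\kappa)$, and the added observations do not affect total variation.

An estimator that succeeds with probability $3/4$ on the class succeeds with probability at least $0.675$ under each mixture. The two success events are disjoint, since the first change points are $3r$ apart. This would force $\mathrm{TV}(P_0,P_1)\ge0.35$. ∎

**Lemma A.7 (Size of a random jump).** Let $x_{ij}\ge0$ satisfy $\mathbb P(|h_i-h_j|<x_{ij}/100)\le1/40$ for all $i<j$. Then, with probability at least $0.95$,

$$
\|2Jh\|_2^2\ge10^{-4}\,n^{-1}\sum_{i<j}x_{ij}^2.
$$

*Proof.* Give the pair $(i,j)$ weight $x_{ij}^2$. By Markov's inequality, with probability at least $0.95$ the pairs with $|h_i-h_j|<x_{ij}/100$ carry at most half of the total weight. Sum over the other pairs. ∎

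**Lemma A.8 (The weights).** Put $s=\Delta/(\ell m)$ and $s'=r/(\ell m)$. In either version of (4),

$$
0\preceq A\preceq s'\,\mathrm{Id},\qquad\|A\|_F^2\le4ss'I_*,\qquad(D\delta)^\top A\,D\delta\ge4B^2I_*
$$

for every $\delta\in\Theta_B-\Theta_B$ with $\|\delta\|_2\ge\kappa$. Let $V$ be the corresponding value $V_{\rm full}$ or $V_{\rm diag}$. If $C_0\ge1$ and $\kappa^2\ge8B^2C_0\ell V$, then $C_0<I_*\le4r/\ell$.

*Proof.* We have $\Phi_\ell(x)=ss'x^2/(1+sx)$ and $\Phi_\ell'(x)=s'\{1-(1+sx)^{-2}\}$. Thus

$$
0\le\Phi_\ell'\le s',\qquad(\Phi_\ell')^2\le4ss'\Phi_\ell,\qquad x\Phi_\ell'(x)\ge\Phi_\ell(x).
$$

The first two bounds on $A$ follow. The matrix $\Sigma=\delta\delta^\top/(4B^2)$ is feasible in (4), so first-order optimality gives $\langle A,M(\Sigma)\rangle\ge\langle A,M(\Sigma_*)\rangle\ge I_*$. This is the third bound.

Next, $\Sigma'=\Sigma_*/(C_0\ell)$ lies in $\mathcal S$ and has $\operatorname{tr}(J\Sigma')>V$. Hence $\operatorname{tr}\Phi(M(\Sigma'))>1$, and convexity gives $I_*>C_0$. Finally, $I_*\le s'\operatorname{tr}M(\Sigma_*)\le4ms'=4r/\ell$. ∎

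**Lemma A.9 (Evaluating the programs).** Put $x=m/\sqrt{\Delta r}$.

(a) If $\Delta\le m$, then $W(x)\le V_{\rm diag}\le25\,W(x)$.

(b) On every graph,

$$
V_{\rm diag}\le\frac{2m}{\lambda_2r}+\frac{x\sqrt{2m}}{\lambda_2},
\qquad
V_{\rm full}\le\frac{2m}{\lambda_2r}+\sqrt2\,x\|L^\dagger\|_F.
$$

(c) On vertex-transitive graphs, (3) holds with constants depending on $d$.

*Proof.* Write $M=D\Sigma D^\top$. Note that $\Phi(y)\le\min\{y^2/x^2,\ ry/m\}$.

(a) The choice $\Sigma=ff^\top$ gives the first inequality. For the second, let $\Sigma$ attain $V=V_{\rm diag}$. Since $M_{ee}\le4$ and $\Delta\le m$, we have $\sum_eM_{ee}^2\le5x^2$.

Draw $\xi\sim N(0,\Sigma)$ and an independent uniform angle $U$, and put $f_i=\sin(\xi_i+U)$. With $\sigma_{ij}^2=\operatorname{Var}(\xi_i-\xi_j)\le4$,

$$
\mathbb E(f_i-f_j)^2=1-e^{-\sigma_{ij}^2/2}\ge\sigma_{ij}^2/5.
$$

Hence $\mathbb E\|Jf\|_2^2\ge V/5$. Also $\mathbb E\|Df\|_4^4\le\mathbb E\|D\xi\|_4^4\le15x^2$, so $Y=\|Df\|_4^2/x$ has mean at most 4. Some realization therefore satisfies $\|Jf\|_2^2\ge V(1+Y)/25$. The vector $f/\sqrt{1+Y}$ is feasible for $W(x)$, which proves the claim.

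(b) Suppose that $y_j\ge0$ and $\sum_j\Phi(y_j)\le1$. The terms with $y_j>m/\Delta$ have sum at most $2m/r$. The other terms have sum of squares at most $2x^2$.

For $V_{\rm diag}$, apply this to the diagonal of $M$ and use $\operatorname{tr}(J\Sigma)\le\operatorname{tr}(M)/\lambda_2$. For $V_{\rm full}$, apply it to the eigenvalues of $M$ and use $\operatorname{tr}(J\Sigma)=\langle(DD^\top)^\dagger,M\rangle$. The matrices $(DD^\top)^\dagger$ and $L^\dagger$ have the same nonzero eigenvalues.

(c) The upper bounds follow from (b) and $\operatorname{tr}(J\Sigma)\le n$. For the lower bounds, let $0<t\le n$, and let $\Pi$ project onto the $\lambda_2$-eigenspace of $L$. By transitivity, the matrices

$$
\Sigma_1=t\,\Pi/\operatorname{tr}\Pi,\qquad\Sigma_2=t\,(L^\dagger)^2/\|L^\dagger\|_F^2
$$

have constant diagonal $t/n$. Both lie in $\mathcal S$ and have objective value $t$.

For $\Sigma_1$ we have $\operatorname{tr}M=\lambda_2t$. Transitivity gives $\sum_{e\ni i}M_{ee}=2\lambda_2t/n$ for each $i$, so $\sum_eM_{ee}^2\le4m\lambda_2^2t^2/n^2$. For $\Sigma_2$ we have $\|M\|_F=t/\|L^\dagger\|_F$. The bounds on $\Phi$ now give

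$$
V_{\rm diag}\ge n\wedge\frac{nx}{2\lambda_2\sqrt m},
\qquad
V_{\rm full}\ge n\wedge\max\Big\{\frac m{\lambda_2r},\ x\|L^\dagger\|_F\Big\}.
$$

Since $m\asymp n$, this proves (3). ∎
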